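# ℓ₁- and ℓ₂-Norm Joint Regularization: Restricted Isometry Conditions for Every Signal and Every Weight, Optimal up to One Unit in the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse solutions of underdetermined linear systems can be sought by minimizing $\lambda\|x\|_1-\tau\|x\|_2$. This paper determines what the restricted isometry property guarantees for that model. Firstly, for every vector $h$, we find the least value of $\|Ah\|_2$ permitted by a given restricted isometry constant, up to a shift of one in its order and with no restriction on the number of rows. For every individual signal and all positive weights, this gives a variational recovery threshold that is sufficient at order $m+1$ and cannot be raised at order $m$. It also gives an error bound that is optimal in the same sense over feasible points whose objective value does not exceed that of the signal. Secondly, for $m\ge 11K/6$ and every ratio $\tau/\lambda$, we express a threshold for stable recovery of all $K$-sparse signals through three scalar variables. It is sharp as $K\to\infty$ with $m/K$ and $\tau/(\lambda\sqrt K)$ fixed. Finally, closed forms are given for small and for large weights.

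## 1. Introduction

Compressive sensing estimates a sparse or nearly sparse vector $x\in\mathbb R^N$ from an observation

$$y=Ax+e,\qquad A\in\mathbb R^{M\times N},\quad \|e\|_2\le\epsilon. \tag{1}$$

The quality of $A$ is commonly described by the restricted isometry property (RIP). The constant $\delta_m(A)$ is the least $\delta$ such that

$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{whenever }\|v\|_0\le m. \tag{2}$$

Liu, Chen, Zhou, and Li [1] studied the program

$$P_{1,2,\epsilon}:\quad \min_z\ f(z)=\lambda\|z\|_1-\tau\|z\|_2\quad\text{s.t. }\|y-Az\|_2\le\epsilon, \tag{3}$$

with $\lambda,\tau>0$. Its noise-free version is called $P_{1,2}$. Put $\theta=\tau/(\lambda\sqrt K)$. For $\theta<1$, their main result gives exact recovery of $K$-sparse signals if

$$\delta_{2K}<\frac{1-\theta}{2+\sqrt2-\sqrt2\,\theta}, \tag{4}$$

and an error bound under a somewhat stronger condition. Related guarantees fall into three groups.

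*(i) Convex Relaxation.* Cai and Zhang [2] proved that $\delta_{tK}<\sqrt{(t-1)/t}$ is sharp for $\ell_1$ minimization when $t\ge4/3$. Davies and Gribonval [3] had found the obstruction at $\delta_{2K}=1/\sqrt2$, using matrices with a one-dimensional kernel.

*(ii) Differences of Norms.* References [4–7] give sufficient RIP conditions for $\tau\le\lambda$. One such bound on $\delta_{2K}$, recorded in [7], tends to about $0.505$ as $K\to\infty$. Tran and Webster [8] showed that the $\ell_1$ null space property suffices for a class of symmetric concave penalties. Together with [2], this gives noise-free recovery under $\delta_{2K}<1/\sqrt2$ for $\tau\le\lambda$. Their result does not cover $\tau>\lambda$, where $f$ takes negative values.

*(iii) Ratio Models.* Reference [9] relates large weights to ratio penalties. For the latter it proves sufficient RIP conditions that depend on a norm ratio of the signal.

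Our aim is the best condition that the RIP can supply, for each signal and each pair of weights. To reach it, we fix the error vector and optimize over the matrix. This viewpoint was used for nonconvex low-rank recovery in [10]. Here it leads to a semidefinite program with constraints on every support of size $m$. We solve that program up to one unit in the order, and the extremal Gram matrices are diagonal plus rank at most two. Theorems 2 and 4 state the consequences for individual signals. Theorems 5 and 7 give the asymptotically sharp replacement for (4) at every weight.

Section 2 reformulates the problem, and Section 3 contains the recovery theorems. Section 4 constructs matrices at the uniform threshold, which Section 5 evaluates. Section 6 concludes. Two lemmas are proved in the Appendix.

## 2. The Sparse Signal Recovery Model

### 2.1. Problem Reformulation

Call $\hat x$ *admissible* if it is feasible for (3) and $f(\hat x)\le f(x)$. Every minimizer is admissible, and this is the only property of minimizers used in the RIP analysis of [1]. The error $h=\hat x-x$ of an admissible point satisfies $\|Ah\|_2\le2\epsilon$ and belongs to

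$$\mathcal D(x)=\{h: f(x+h)\le f(x)\}.$$

We therefore need to know how small $\|Ah\|_2$ can be.

For an integer $m\ge1$, the $m$-support norm of [11], in the variational form of [12], is given by

$$\|v\|_{(m)}^2=\inf\Big\{\sum_i \frac{v_i^2}{\pi_i}:\ 0<\pi_i\le1,\ \sum_i\pi_i\le m\Big\}. \tag{5}$$

It satisfies $\|v\|_{(m)}\ge\|v\|_2$, with equality for $m$-sparse $v$. We write $r_+=\max\{r,0\}$.

**Definition 1.** Let $0<\delta<1$. For $d\in[1-\delta,1+\delta]^N$ and $D=\operatorname{diag}(d)$, put

$$\nu_-(v)=\|(D-(1-\delta)I)^{1/2}v\|_{(m)},\qquad \nu_+(v)=\|((1+\delta)I-D)^{1/2}v\|_{(m)},$$

$$L_d(v)=v^TDv-\nu_-(v)^2,\qquad U_d(v)=v^TDv+\nu_+(v)^2.$$

The *isometry envelope* of $h$ is

$$\Phi_{m,\delta}(h)=\min_d\ \max_{u\in\mathbb R^N}\Big(\sqrt{L_d(h+u)_+}-\sqrt{U_d(u)}\Big). \tag{6}$$

By the properties of (5),

$$L_d(v)\le(1-\delta)\|v\|_2^2,\qquad U_d(v)\ge(1+\delta)\|v\|_2^2, \tag{7}$$

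with equalities for $m$-sparse $v$. Thus the expression in (6) tends to $-\infty$ as $\|u\|_2\to\infty$, and its maximum is attained. The maximum is nonnegative, as $u=0$ shows. It is lower semicontinuous in $d$, so the minimum is attained too.

The envelope is the value of a convex problem. For $X,Y\ge0$ we have $(X-Y)_+^2=\sup_{0<p<1}\{pX^2-pY^2/(1-p)\}$. Substituting $w=pu$ gives

$$\Phi_{m,\delta}(h)^2=\min_d\sup_{0<p<1,\,w}\Big\{p\,h^TDh+2h^TDw-\frac{U_d(w)}{1-p}-\frac{\nu_-(ph+w)^2+\nu_+(w)^2}{p}\Big\}.$$

This expression is concave in $(p,w)$. It is convex in $d$, because $\nu_\pm^2$ are infima of affine functions of $d$.

### 2.2. Null Vector Analysis

The zeros of the envelope obey a coordinatewise test with two scalar parameters. For $\omega,\omega'\ge0$ and $r\in\mathbb R$, define

$$\chi_{\omega,\omega'}(r)=\max_{|d-1|\le\delta}\ \inf_{\substack{u\in\mathbb R\\0<\pi,\pi'\le1}}\Big\{\frac{(d-1+\delta)(r+u)^2}{\pi}+\frac{(1+\delta-d)u^2}{\pi'}-dr(r+2u)+\omega\pi+\omega'\pi'\Big\}. \tag{8}$$

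For $r\ge0$, also put $\psi_\rho(r)=\min\{r,1\}-\rho\max\{r,r^2\}$.

**Conclusion 1.** *We have $\Phi_{m,\delta}(h)=0$ if and only if*

$$\sum_i\chi_{\omega,\omega'}(h_i)\ge m(\omega+\omega')\quad\text{for some }\omega,\omega'\ge0. \tag{9}$$

*If this holds and $h\ne0$, then after multiplying $h$ by a suitable positive number,*

$$\sum_i\psi_\rho(|h_i|)\ge m,\qquad \rho=\frac{1-\delta}{1+\delta}. \tag{10}$$

*Proof.* The envelope vanishes exactly when some $d$ satisfies $\inf_u\{U_d(u)-L_d(h+u)\}\ge0$. By (5), this is a jointly convex minimization in $(u,\pi,\pi')$. Its coordinates are coupled only by $\sum\pi_i\le m$ and $\sum\pi_i'\le m$, which are strictly feasible. Lagrange duality with multipliers $\omega,\omega'$, followed by maximization over each $d_i$, gives (9).

Let $\Omega=\omega+\omega'$. The choice $\pi=\pi'=1$, $u=(1-\delta)r/(2\delta)$ in (8) gives

$$\chi_{\omega,\omega'}(r)\le\Omega-\frac{1-\delta^2}{2\delta}r^2.$$

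Hence (9) forces $\Omega>0$ when $h\ne0$. Condition (9) is invariant under $(h,\omega,\omega')\mapsto(kh,k^2\omega,k^2\omega')$, so we may take $\Omega=(1+\delta)^2/(2\delta)$. The last bound becomes $\Omega(1-\rho r^2)$.

For $|r|\le1$, choose instead $u=-r/2$ and $\pi=\pi'=\delta|r|/(1+\delta)$, letting $\pi=\pi'\downarrow0$ if $r=0$. This gives the bound $\Omega(1-\rho)|r|$. Thus $\chi_{\omega,\omega'}(r)\le\Omega\psi_\rho(|r|)$ for all $r$, and (10) follows. □

## 3. Signal Recovery via ℓ₁- and ℓ₂-Norm Joint Minimization

### 3.1. Noise-Free Signal Recovery

Given $x,\lambda,\tau$, define

$$\Delta_m(x)=\inf\{\delta\in(0,1):\ \text{some nonzero }h\in\mathcal D(x)\text{ satisfies (9)}\}, \tag{11}$$

with $\inf\emptyset=1$.

**Theorem 2.** *Let $x\in\mathbb R^N$, $\lambda,\tau>0$, and $m\ge1$.*

*(a) If $\delta_{m+1}(A)<\Delta_m(x)$, then $x$ is the unique solution of $P_{1,2}$ with $y=Ax$.*

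*(b) If $\Delta_m(x)<\delta<1$, there is an $(N-1)\times N$ matrix with $\delta_m(A)\le\delta$ for which $x$ is not the unique solution.*

*Proof.* Both parts rest on the following lemma, proved in the Appendix.

**Lemma 3.** *Let $h\in\mathbb R^N$, $m\ge1$, and $0<\delta<1$.*

*(a) Every $A$ with $\delta_{m+1}(A)\le\delta$ satisfies $\|Ah\|_2\ge\Phi_{m,\delta}(h)$.*

*(b) Some $A\in\mathbb R^{N\times N}$ with $\delta_m(A)\le\delta$ satisfies $\|Ah\|_2=\Phi_{m,\delta}(h)$. Its Gram matrix is a diagonal matrix plus a matrix of rank at most two.*

For part (a) of the theorem, choose $\delta$ strictly between $\delta_{m+1}(A)$ and $\Delta_m(x)$. A nonzero $h\in\mathcal D(x)\cap\ker A$ would have $\Phi_{m,\delta}(h)=0$ by Lemma 3(a). By Conclusion 1, this contradicts (11).

For part (b), there are $\delta'<\delta$ and a nonzero $h\in\mathcal D(x)$ with $\Phi_{m,\delta'}(h)=0$. Lemma 3(b) gives a matrix with $\delta_m(A)\le\delta'$ and $Ah=0$. Its Gram matrix is singular and can be factored with $N-1$ rows. The point $x+h$ is then admissible. □

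In particular, every condition $\delta_m<c\le1$ that guarantees recovery of $x$ has $c\le\Delta_m(x)$, regardless of how it is proved.

### 3.2. Noisy Signal Recovery

**Theorem 4.** *Let $x\in\mathbb R^N$, $\lambda,\tau>0$, $m\ge1$, $\epsilon\ge0$, and $0<\delta<1$. Put*

$$\mathcal E_{m,\delta}(x,\epsilon)=\sup\{\|h\|_2:\ h\in\mathcal D(x),\ \Phi_{m,\delta}(h)\le2\epsilon\}\in[0,\infty]. \tag{12}$$

*(a) If $\delta_{m+1}(A)\le\delta$, every admissible point satisfies $\|\hat x-x\|_2\le\mathcal E_{m,\delta}(x,\epsilon)$. If also $\delta<\Delta_m(x)$, then*

$$\|\hat x-x\|_2\le\frac{4\epsilon}{\Delta_m(x)-\delta}. \tag{13}$$

*(b) Every $h$ occurring in (12) is the error of an admissible point for some $A\in\mathbb R^{N\times N}$ with $\delta_m(A)\le\delta$ and some $\|e\|_2\le\epsilon$.*

*Proof.* The first bound follows from Lemma 3(a). For (b), take the matrix of Lemma 3(b) and $e=Ah/2$.

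For (13) we use a rank-one perturbation, an idea familiar from the robust width property [13]. We claim that, for $\delta<\delta'<1$ and $h\ne0$,

$$\delta_{m+1}(A)\le\delta,\quad \|Ah\|_2\le\tfrac12(\delta'-\delta)\|h\|_2\quad\Longrightarrow\quad\Phi_{m,\delta'}(h)=0. \tag{14}$$

Let $\beta=(\delta'-\delta)/2$ and $A'=A-Ahh^T/\|h\|_2^2$. Then $A'h=0$, and $A-A'$ has operator norm at most $\beta$. The numbers $\sqrt{(1-\delta)(1+\delta')}$ and $\sqrt{(1+\delta)(1-\delta')}$ have sum at most $2$, and their squares differ by $4\beta$. Their difference is therefore at least $2\beta\ge\beta(\sqrt{1+\delta'}+\sqrt{1-\delta'})$. Consequently,

$$\frac{\sqrt{1-\delta}-\beta}{\sqrt{1+\delta}+\beta}\ge\sqrt{\frac{1-\delta'}{1+\delta'}}.$$

A multiple of $A'$ thus has $\delta_{m+1}\le\delta'$, and Lemma 3(a) proves (14).

If $\delta'<\Delta_m(x)$, the conclusion of (14) is impossible for nonzero $h\in\mathcal D(x)$. Hence the error is at most $4\epsilon/(\delta'-\delta)$. Letting $\delta'\uparrow\Delta_m(x)$ gives (13). □

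By part (b), any error bound valid for all admissible points under $\delta_m\le\delta$ is at least $\mathcal E_{m,\delta}(x,\epsilon)$. This applies to Theorem 4 of [1] with $m=2K$.

We next eliminate the optimization over $h$ in the setting of [1], where one condition must serve all signals. For $t>1$ and $\theta>0$, consider the triples

$$n>0,\quad a\ge0,\quad q\in\{0\}\cup[1,\infty),\qquad n\le q+\theta\sqrt{a^2+(\sqrt n-q)_+^2}, \tag{15}$$

and define

$$\rho_*(t,\theta)=\sup_{(15)}\frac{n+\min\{q,1\}-t}{n+q^2+a^2},\qquad \Delta(t,\theta)=\frac{1-\rho_*(t,\theta)}{1+\rho_*(t,\theta)}. \tag{16}$$

Write $H^2=n+q^2+a^2$. The triples with $q=0$ contribute

$$\rho_0(t,\theta)=\sup_{0<n\le\min\{H^2,\theta H\}}\frac{n-t}{H^2}=\begin{cases}\theta^2/(4t),&\theta^2\le2t,\\ 1-t/\theta^2,&\theta^2\ge2t.\end{cases}$$

In both cases $1-t/\theta^2\le\rho_0\le\theta^2/(4t)$. Every triple satisfies $n\le H^2$ and, by Cauchy–Schwarz, $n\le\sqrt{1+\theta^2}\,H$. Therefore

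$$0<\rho_0(t,\theta)\le\rho_*(t,\theta)\le\rho_0\big(t-1,\sqrt{1+\theta^2}\big)<1, \tag{17}$$

so $\Delta(t,\theta)$ is positive at every weight.

**Theorem 5.** *Let $t=m/K\ge11/6$ and $\theta=\tau/(\lambda\sqrt K)>0$. Suppose that $\gamma=\Delta(t,\theta)-\delta_{m+1}(A)>0$. Then, for every $x$ and every observation (1), problem (3) has a minimizer, and every admissible point satisfies*

$$\|\hat x-x\|_2\le\frac{8\epsilon}{\gamma}+\Big(\frac{16+8\theta}{\gamma}+\frac{32\theta^2}{\gamma^2}\Big)\frac{\sigma_K(x)_1}{\sqrt K}, \tag{18}$$

*where $\sigma_K(x)_1$ is the $\ell_1$ error of best $K$-term approximation. In particular, $P_{1,2}$ recovers every $K$-sparse vector.*

*Proof.* We need a second lemma from the Appendix.

**Lemma 6.** *Let $t=m/K\ge11/6$, $\theta>0$, $h\ne0$, and $\Phi_{m,\delta}(h)=0$. Suppose that a $K$-sparse $x$ and a number $\kappa\ge0$ satisfy*

$$\|x+h\|_1-\|x\|_1\le\theta\sqrt K\,(\|x+h\|_2-\|x\|_2)+\sqrt K\,\kappa. \tag{19}$$

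*Then $(1-\delta)/(1+\delta)\le\rho_*(t,\theta)+\kappa/\|h\|_2$.*

Let $h=\hat x-x\ne0$, and let $\Lambda$ index $K$ largest entries of $x$. Put $s=\sigma_K(x)_1/\sqrt K$, $X=\|x_\Lambda\|_2$, and $Z=\|x_\Lambda+h\|_2$. Since $\|x_{\Lambda^c}\|_\infty\le X/\sqrt K$, we have $\|x_{\Lambda^c}\|_2^2\le Xs$. We claim that

$$\|x+h\|_2\le Z+s+\sqrt{2s\|h\|_2}.$$

If $X\le2\|h\|_2$, this follows from the triangle inequality. Otherwise $Z\ge X/2$, and

$$\|x+h\|_2\le\sqrt{Z^2+2\|h\|_2\sqrt{Xs}+Xs}\le Z+2\|h\|_2\sqrt{s/X}+s,$$

which again gives the claim.

We also have $\|x_\Lambda+h\|_1\le\|x+h\|_1+\sqrt Ks$, $\|x\|_1=\|x_\Lambda\|_1+\sqrt Ks$, and $\|x\|_2\ge X$. Thus $f(x+h)\le f(x)$ implies (19) for $x_\Lambda$, with

$$\kappa=(2+\theta)s+\theta\sqrt{2s\|h\|_2}.$$

If $\|Ah\|_2>\gamma\|h\|_2/4$, then $\|h\|_2\le8\epsilon/\gamma$. Otherwise (14) gives $\Phi_{m,\delta'}(h)=0$ for $\delta'=\Delta(t,\theta)-\gamma/2$. Since $(1-\delta')/(1+\delta')-\rho_*\ge\gamma/4$, Lemma 6 yields

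$$\frac\gamma4\|h\|_2\le\kappa\le(2+\theta)s+\frac\gamma8\|h\|_2+\frac{4\theta^2s}{\gamma}.$$

This proves (18). The admissible set is therefore nonempty and compact, so a minimizer exists. □

To compare with [1], take $m=2K-1$, $K\ge6$, and $\theta\le1$. By (17),

$$\Delta(t,\theta)\ge\frac{7-3\theta^2}{13+3\theta^2}>\frac{1-\theta}{2}\ge\frac{1-\theta}{2+\sqrt2-\sqrt2\,\theta}.$$

For $K\ge6$, Theorem 5 thus strictly weakens (4) at the same order and removes the restriction $\theta<1$. The constants in (18) are not optimized. The optimal bound, up to the shift in order, is (12).

## 4. Realization of the Uniform Threshold

As in [2, 3], scaled orthogonal projections suffice to attain the uniform threshold.

**Theorem 7.** *Fix $t\ge11/6$, $\theta>0$, and $\delta>\Delta(t,\theta)$. For all sufficiently large $K$, with $\tau/\lambda=\theta\sqrt K$, there are a dimension $N$, an $(N-1)\times N$ matrix with $\delta_{\lceil tK\rceil+1}(A)\le\delta$, and a $K$-sparse $x$ that does not solve $P_{1,2}$ with $y=Ax$.*

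*Proof.* Choose a triple (15) whose value $V$ in (16) is positive and satisfies $(1-V)/(1+V)<\delta$. By increasing $a$ slightly, we may make the last inequality in (15) strict. The function

$$p\mapsto\sqrt{(p+a)^2+n}-\sqrt{p^2+q^2}$$

equals $\sqrt{a^2+(\sqrt n-q)^2}$ at $p=aq/(\sqrt n-q)$ if $\sqrt n>q$. It always tends to $a$ as $p\to\infty$. Hence some $p\ge0$ satisfies

$$n-q<\theta\Big(\sqrt{(p+a)^2+n}-\sqrt{p^2+q^2}\Big).$$

On blocks of lengths $1$, $K-1$, and $\lfloor nK\rfloor$, define

$$x=(p\sqrt K;\ q,\dots,q;\ 0,\dots,0),\qquad z=((p+a)\sqrt K;\ 0,\dots,0;\ 1,\dots,1).$$

Then $(f(z)-f(x))/(\lambda K)$ has a negative limit.

Put $h=z-x$ and $j=\lceil tK\rceil+1$. Let $V_K$ be the fraction of $\|h\|_2^2$ outside the $j$ largest entries of $h$. Since $q=0$ or $q\ge1$, we have $V_K\to V$. Choose $A$ with $N-1$ rows and

$$A^TA=\frac{2}{1+V_K}\Big(I-\frac{hh^T}{\|h\|_2^2}\Big).$$

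Then $Az=Ax$. For $j$-sparse $v$ we have $\langle v,h\rangle^2\le(1-V_K)\|v\|_2^2\|h\|_2^2$. Thus $\delta_j(A)\le(1-V_K)/(1+V_K)\le\delta$ for large $K$. □

The function $\rho_*$ is convex in $t$, hence continuous. Theorems 5 and 7 therefore identify $\Delta(2,\theta)$ as the limiting threshold for $\delta_{2K}$ at every $\theta>0$.

## 5. Explicit and Numerical Results

### 5.1. The Influence of the Weights

**Conclusion 2.** *For $t>1$ and $\theta>0$,*

$$\Delta(t,\theta)=\begin{cases}\sqrt{\dfrac{t-1}{t+\theta^2}},&(1+\theta^2)^2\le2(t-1),\\[3mm] \dfrac{t}{2\theta^2-t},&\theta^2\ge\max\{2t,\,t+4\}.\end{cases} \tag{20}$$

*Proof.* In the first case, put $k=1/(1+\theta^2)$, $\eta=1/n$, $Q=q/n$, and $B=a/n$. The value of a triple is at most

$$\frac{\eta-(t-1)\eta^2}{\eta+Q^2+B^2},\qquad\text{where }\ 1\le Q+\theta\sqrt{B^2+(\sqrt\eta-Q)_+^2}.$$

If $\eta>1/(2(t-1))$, lower it to that value while keeping $\eta+B^2$ fixed. This preserves the constraint and increases the quotient. We may therefore assume $\sqrt\eta\le k$. For $Q\le1$ it follows that

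$$Q^2+B^2\ge Q^2+\frac{(1-Q)^2}{\theta^2}-(k-Q)^2=k+\frac{(Q-k)^2}{\theta^2}\ge k.$$

For $Q>1$, the bound $Q^2+B^2\ge k$ is immediate.

The maximum $\rho$ of $(\eta-(t-1)\eta^2)/(\eta+k)$ satisfies $(1-\rho)^2=4(t-1)k\rho$. It occurs at $\eta=(1-\rho)/(2(t-1))\le k$. It is attained in (16) by $Q=k$, $B=\theta k$, for which $q=k/\eta\ge1$. Hence $\Delta^2/(1-\Delta^2)=(t-1)k$, as required.

In the second case, suppose that a triple with $q\ge1$ has value $V>\rho_0=1-t/\theta^2\ge1/2$. Then $n>q^2$ and $\theta^2n/H^2>\theta^2-t\ge4$. By (15),

$$n\le q+\theta\sqrt{H^2-2q\sqrt n}\le\theta H+q\Big(1-\frac{\theta\sqrt n}{H}\Big)\le\theta H-1.$$

Thus $n+1\le\min\{H^2,\theta H\}$, which gives $V\le\rho_0$, a contradiction. □

Table 1 compares the limiting threshold with (4). Its entries at $\theta=1,1.5,2$ are numerical evaluations of (16) and are not used in any proof.

**Table 1.** Bounds on $\delta_{2K}$ for large $K$.

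| $\theta$ | $\to0$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| Condition (4) | 0.293 | 0.185 | none | none | none | none |
| $\Delta(2,\theta)$ | 0.707 | 0.667 | 0.57 | 0.44 | 0.33 | 0.125 |

For $\tau\le\lambda$ and $K\ge6$, Theorem 5 gives stable recovery under $\delta_{2K}<\sqrt{(K-1)/(2K-1+\tau^2/\lambda^2)}$. In this range the noise-free condition from [2, 8] is larger by $O(1/K)$.

### 5.2. The Influence of the Signal

An individual threshold can be well above the uniform one. As an illustration, take $\theta=1/2$ and $m>K$, and let $x$ have $K$ nonzero entries of equal magnitude on a set $\Lambda$. For $h\in\mathcal D(x)$, write $x+h=p\,x/\|x\|_2+w$ with $w\perp x$. Since $\|(x+h)_\Lambda\|_1\ge\sqrt K|p|$ and $\|x+h\|_2\le|p|+\|w\|_2$,

$$\|h_{\Lambda^c}\|_1\le\tfrac12\sqrt K\,(\|x\|_2-|p|+\|w\|_2)\le\sqrt{K/2}\,\|h\|_2.$$

The resulting inequality is homogeneous in $h$, so (10) implies

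$$m\le K+\sqrt{K/2}\,\|h\|_2-\rho\|h\|_2^2\le K+\frac{K}{8\rho}.$$

Hence $\Delta_m(x)\ge(8m-9K)/(8m-7K)$. At $m=2K-1$, this exceeds $1/\sqrt2$ for every $K\ge4$.

## 6. Concluding Remarks

The envelope (6) describes how strongly a restricted isometry can contract a given vector, to within one unit in the order. It yields the recovery threshold of every signal under joint $\ell_1$- and $\ell_2$-norm regularization, and the asymptotically sharp uniform threshold at every weight when $t\ge11/6$.

Optimality is over all matrices with the prescribed constant, without a limit on the number of rows. In the noisy case it concerns admissible points, and exact minimizers may have a smaller worst-case error. Although the envelope is given by a convex problem, (11) and (12) still involve a nonconvex optimization over $h$. Efficient evaluation of these quantities and efficient solution of (3) are not addressed here.

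## Appendix

### Proof of Lemma 3

We begin with a sampling lemma. Its proof adapts digit-by-digit rounding from discrepancy theory [14], with signs chosen to preserve second moments. The lemma extends to unequal probabilities the averaging over principal submatrices used in [15].

**Lemma A.1.** *If $\pi\in[0,1]^N$ and $\sum_i\pi_i\le m$ for an integer $m$, there is a random $\xi\in\{0,1\}^N$ such that*

$$\mathbb E\xi_i=\pi_i,\qquad \mathbb E\xi_i\xi_j=\pi_i\pi_j\ \ (i\ne j),\qquad \sum_i\xi_i\le m+1.$$

*Proof.* For every $k$ there are $k$ centered, pairwise uncorrelated random signs whose sum never exceeds $2$. For odd $k$, take all signs negative with probability $1/(k+1)$, and otherwise take a uniform sign vector with sum $1$. The signs are exchangeable, and their sum has mean $0$ and second moment $k$. They are therefore centered and uncorrelated. For even $k$, construct $k+1$ signs and discard one.

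Suppose first that all $\pi_i$ are multiples of $2^{-J}$. For $l=J,\dots,1$ in turn, add $\pm2^{-l}$ to those coordinates that are currently odd multiples of $2^{-l}$, using fresh signs of the above kind. After this step all coordinates are multiples of $2^{1-l}$ in $[0,1]$.

Each step preserves the expectation of every coordinate and of every product of two distinct coordinates. The sum increases in total by at most $2\sum_{l=1}^J2^{-l}<2$. The final sum is an integer, so it is at most $m+1$.

For general $\pi$, round down to multiples of $2^{-J}$ and take a convergent subsequence of the resulting distributions. □

*Part (a).* Let $G=A^TA$ and $d_i=G_{ii}\in[1-\delta,1+\delta]$. Given $v$ and $\pi$ as in (5), put $V_i=\xi_iv_i/\pi_i$. This vector is $(m+1)$-sparse, so

$$0\le\mathbb E\,V^T(G-(1-\delta)I)V=v^T(G-D)v+\sum_i\frac{(d_i-1+\delta)v_i^2}{\pi_i}.$$

Taking the infimum over $\pi$ gives $\|Av\|_2^2\ge L_d(v)$. The same argument for $(1+\delta)I-G$ gives $\|Av\|_2^2\le U_d(v)$. The assertion now follows from $\|Ah\|_2\ge\|A(h+u)\|_2-\|Au\|_2$.

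*Part (b).* We may assume $h\ne0$. Fix a minimizing $d$ in (6), drop it from the notation, and put $\varphi=\Phi_{m,\delta}(h)$. By the equality case of (7), it suffices to find $G\succeq0$ such that

$$L(w)\le w^TGw\le U(w)\ \ \text{for all }w,\qquad h^TGh=\varphi^2,\qquad \operatorname{rank}(G-D)\le2. \tag{A.1}$$

We then take $A=G^{1/2}$. Recall that a subgradient $b$ of a seminorm $\nu$ at $v$ satisfies $\langle b,v\rangle=\nu(v)$ and $|\langle b,w\rangle|\le\nu(w)$ for all $w$.

Suppose first that $\varphi>0$. Let $u$ be a maximizer in (6), and put $v=h+u$, $\ell=\sqrt{L(v)}>0$, and $r=\sqrt{U(u)}$. Thus $\varphi=\ell-r$. All directional derivatives of the objective at $u$ are nonpositive. By separation,

$$Dv\in\nu_-(v)\,\partial\nu_-(v)+\ell\,\partial(\sqrt U)(u).$$

So there are $b\in\partial\nu_-(v)$ and $g\in\partial(\sqrt U)(u)$ with

$$(D-bb^T)v=\ell g,\qquad \langle g,v\rangle=\ell,\qquad \langle g,u\rangle=r.$$

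Let $w_0$ minimize $U$ on the hyperplane $\langle g,w\rangle=1$. Its optimality condition gives $a\in\partial\nu_+(w_0)$ such that $P=D+aa^T$ satisfies $Pw_0=U(w_0)g$. Since $U(w_0)\ge\langle g,w_0\rangle^2=1$, we obtain $g^TP^{-1}g\le1$, that is, $P\succeq gg^T$. Moreover, $r^2=\langle g,u\rangle^2\le u^TPu\le U(u)=r^2$. Hence $(P-gg^T)u=0$, or $Pu=rg$.

Put $E=aa^T+bb^T$, so that $Ev=Pv-\ell g$, and define

$$G=P-\frac{Evv^TE}{v^TEv},$$

omitting the fraction if $Ev=0$. By Cauchy–Schwarz, $D-bb^T\preceq G\preceq D+aa^T$, which gives the first requirement in (A.1). The rank requirement is clear. Also $G\succeq0$, because

$$(Ev)^TP^{-1}(Ev)=v^TPv-2\ell^2+\ell^2g^TP^{-1}g\le v^TPv-\ell^2=v^TEv.$$

Finally, $u^TEv=r\ell-\ell r=0$. Thus $Gu=rg$ and $Gv=\ell g$, so $Gh=\varphi g$ and $h^TGh=\varphi^2$.

Now suppose that $\varphi=0$. Replace $\nu_\pm$ by $c\,\nu_\pm$ with $0<c\le1$, obtaining functions $L^c\ge L$ and $U^c\le U$. By (7), $U^c(w)-L^c(w)\ge2\delta c^2\|w\|_2^2$, and $U^c(w)>0$ for $w\ne0$. By homogeneity and continuity, the objective in (6) tends to $-\infty$ as $\|u\|_2\to\infty$, locally uniformly in $c$. Its maximum $\varphi(c)$ is therefore attained and continuous.

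The choice $u=0$ shows that $\varphi(c)>0$ for small $c$, while $\varphi(1)=0$. So $\varphi(c)$ takes arbitrarily small positive values. Apply the preceding construction at these values of $c$. The resulting positive semidefinite matrices have bounded diagonals, and a subsequential limit satisfies (A.1). □

### Proof of Lemma 6

Rescale $x,h,\kappa$ together so that (10) holds. Put

$$\varrho=\frac{1-\delta}{1+\delta}-\frac{\kappa}{\|h\|_2}.$$

We must show that $\varrho\le\rho_*$, and may assume $\varrho>0$. By (10),

$$\sum_i\max\{|h_i|,h_i^2\}\ge\max\{m,\|h\|_2^2\}\ge\sqrt K\|h\|_2.$$

Consequently,

$$\sum_i\psi_\varrho(|h_i|)\ge m+\sqrt K\kappa. \tag{A.2}$$

*Step 1: reduction to scalars.* Let $z=x+h$, and let $\Lambda$ be a set of size $K$ containing the support of $x$. Whenever $x_iz_i<0$, move $z_i$ to a new coordinate outside $\Lambda$. This preserves the norms in (19). It also preserves (A.2), because $\psi_\varrho$ is concave with $\psi_\varrho(0)=0$ and hence subadditive. After changing signs, we may assume $x,z\ge0$.

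Put $u=(x-z)_+$ and $w=(z-x)_+$. Let $\phi K$ be the number of indices in $\Lambda$ with $w_i=0$; the vector $u$ is supported on these indices. Define

$$q=\frac{\|u\|_1}{K},\qquad n=\frac1K\sum_i\min\{w_i,1\}-\frac{\kappa}{\sqrt K},\qquad R^2=\frac1K\sum_i\max\{w_i,w_i^2\}.$$

Suppose for now that $\phi>0$. Jensen's inequality and (A.2) give

$$R^2\ge n,\qquad n+\min\{q,\phi\}-t\ge\varrho\,\big(R^2+\max\{q,q^2/\phi\}\big). \tag{A.3}$$

In particular, $n+\phi\ge t>1$.

Let $p$ be the Euclidean norm of the coordinatewise minimum of $x$ and $z$. Then $\|x\|_2^2\ge p^2+\|u\|_2^2$ and $\|z\|_2^2\le(p+\|w_\Lambda\|_2)^2+\|w_{\Lambda^c}\|_2^2$. The triangle inequality in the plane gives

$$\|z\|_2-\|x\|_2\le\sqrt{\|w_\Lambda\|_2^2+(\|w_{\Lambda^c}\|_2-\|u\|_2)_+^2}.$$

Define $\Gamma(b,c)=c^2-(c-b)_+^2$ for $b,c\ge0$. This function is nondecreasing in both variables and homogeneous of degree two. The number $c^2=R^2-\|w_\Lambda\|_2^2/K$ is at least $\|w_{\Lambda^c}\|_2^2/K$ and at least $n-1+\phi$. Also $\|u\|_2^2/K\ge q^2/\phi$. Hence (19) implies

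$$n-q\le\theta\sqrt{R^2-\Gamma\big(q/\sqrt\phi,\ \sqrt{n-1+\phi}\big)}. \tag{A.4}$$

If $\phi=0$, then $q=0$, $n-t\ge\varrho R^2$, and $n\le\theta R$. So (A.3) and (A.4) hold after resetting $\phi=1$. From now on we use only these two relations.

*Step 2: the case $q\ge1$.* If $\phi<\min\{1,q\}$, raise $\phi$ to $\min\{1,q\}$ and lower $n$ by the same amount. This preserves (A.3) and (A.4). If $q\ge1$, we now have $\phi=1$. With $a^2=R^2-n$, relation (A.4) is (15), and (A.3) gives $\varrho\le\rho_*$.

*Step 3: rescaling.* It remains to treat $q\le\phi\le1$. Put $S=n+q$. Then (A.3) gives

$$S-t\ge\varrho(R^2+q)\ge\varrho S. \tag{A.5}$$

If $S\le2$, then $\varrho\le1-t/2$, which is the value of the triple $n=q=1$, $a=0$.

If $2<S<2t$, let $k=\min\{1/q,\,2t/S\}\ge1$, with $1/0=\infty$. Replace $(n,q,R,\phi)$ by $(kn,kq,kR,\max\{\phi,kq\})$. Relation (A.3) is preserved, because $(kS-t)/k^2\ge S-t$ for $1\le k\le2t/S$.

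To check (A.4), divide the new inequality by $k$. The first argument of $\Gamma$ has not increased. Neither has the second, since $n\ge2(1-\phi)$ and $S\ge2$ imply

$$\frac{\max\{kn-1+\phi,\ kS-1\}}{k^2}\le\max\{n-1+\phi,\ S-1\}=n-1+\phi.$$

After the replacement, either $q=\phi=1$, which Step 2 covers, or $S=2t$. We may therefore assume $q\le\phi\le1$ and $S\ge2t$. It follows that $n\ge8/3$, so $n-1\ge\sqrt n$ and $\sqrt n\ge3/2$.

*Step 4: moving $q$ to an endpoint.* Write $1/\phi=1+\zeta$. Since $q/\sqrt\phi\le1\le\sqrt{n-1+\phi}$, the term $\Gamma$ in (A.4) equals $2q\sqrt{n+(n-1)\zeta}-q^2(1+\zeta)$. Furthermore,

$$2\Big(\sqrt{n+(n-1)\zeta}-\sqrt n\Big)\ge\frac{(n-1)\zeta}{\sqrt n\,(1+\zeta)}\ge\phi\zeta\ge q\zeta.$$

Thus $\Gamma\ge2q\sqrt n-q^2$. Define

$$T(r)=\frac{(n-r)^2}{\theta^2}-(\sqrt n-r)^2,\qquad \Psi(r)=(1-\varrho)(n+r)-\varrho T(r).$$

By (A.4), $R^2\ge n+T(q)$. By (A.5), $\Psi(q)\ge t$.

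If $n+q\le\theta^2$, then (A.5) already gives $\varrho\le1-t/\theta^2\le\rho_*$. Otherwise $q\in[q_0,1]$, where $q_0=(\theta^2-n)_+$. For every $r$ in this interval,

$$\theta\le\sqrt{n+r}\le\sqrt n+\frac{r}{2\sqrt n}\le\sqrt n+\frac{r(\sqrt n-1)}{\sqrt n-r}=\frac{n-r}{\sqrt n-r},$$

so $T(r)\ge0$.

On this interval, $\Psi$ is convex if $\theta\ge1$ and increasing if $\theta\le1$. Hence $\Psi(r)\ge t$ at an endpoint $r\in\{q_0,1\}$.

If $r\in\{0,1\}$, the triple with $q=r$ and $a^2=T(r)$ satisfies (15), and $\Psi(r)\ge t$ says that its value is at least $\varrho$. Otherwise $r=q_0>0$, so $(1-\varrho)\theta^2\ge t$ and $\varrho\le1-t/\theta^2\le\rho_*$. □

## References

[1] C. Liu, Q. Chen, B. Zhou, and H. Li, "ℓ₁- and ℓ₂-norm joint regularization based sparse signal reconstruction scheme," *Mathematical Problems in Engineering*, vol. 2016, Article ID 3567095, 2016.

[2] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Transactions on Information Theory*, vol. 60, no. 1, pp. 122–132, 2014.

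[3] M. E. Davies and R. Gribonval, "Restricted isometry constants where ℓᵖ sparse recovery can fail for 0 < p ≤ 1," *IEEE Transactions on Information Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[4] P. Yin, Y. Lou, Q. He, and J. Xin, "Minimization of ℓ₁₋₂ for compressed sensing," *SIAM Journal on Scientific Computing*, vol. 37, no. 1, pp. A536–A563, 2015.

[5] H. Ge, W. Chen, and M. K. Ng, "New restricted isometry property analysis for ℓ₁−ℓ₂ minimization methods," *SIAM Journal on Imaging Sciences*, vol. 14, no. 2, pp. 530–557, 2021.

[6] H. Ge and P. Li, "The Dantzig selector: recovery of signal via ℓ₁−αℓ₂ minimization," arXiv:2105.14229.

[7] P. Li, H. Ge, and P. Geng, "Signal and image reconstruction with tight frames via unconstrained ℓ₁−αℓ₂-analysis minimizations," arXiv:2112.14510.

[8] H. Tran and C. Webster, "A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations," arXiv:1710.07348.

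[9] Y. Zhao, Y. Hu, and H. Wang, "A unified fractional regularization framework for sparse recovery," arXiv:2604.23184.

[10] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," *Journal of Machine Learning Research*, vol. 20, 2019.

[11] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the k-support norm," in *Advances in Neural Information Processing Systems*, vol. 25, 2012.

[12] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on k-support and cluster norms," *Journal of Machine Learning Research*, vol. 17, 2016.

[13] J. Cahill and D. G. Mixon, "Robust width: a characterization of uniformly stable and robust compressed sensing," arXiv:1408.4409.

[14] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, vol. 7, no. 2, pp. 151–160, 1986.

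[15] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun, "Sparse PSD approximation of the PSD cone," *Mathematical Programming*, vol. 191, 2022.
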